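# The exact price of local criteria for control variates in small-step Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variates $\mathscr Lg$, where $\mathscr L$ generates the Langevin diffusion, are often fitted by minimizing a surrogate for the asymptotic variance of the sampler. We determine how much must be lost in this way for the Metropolis Adjusted Langevin Algorithm as its step size $\gamma$ tends to zero. The potential on $\mathbb R^d$ is fixed, smooth, gradient Lipschitz and strongly convex outside a ball, and the criteria are evaluated with exact expectations.

The asymptotic variance of the diffusion and the marginal variance can each select a control variate that is worse than none by an arbitrarily large factor. The first plus $\gamma$ times the second comes asymptotically within a factor $1.0457\ldots$ of the optimum in any convex class, and within $1.5288\ldots$ in any class, uniformly in the integrand. Both constants are optimal among rules that see the integrand through $o(\gamma^{-d/2})$ local bilinear statistics fixed in advance. For positive random step sizes of finite variance we find the corresponding constants, which equal one only for the exponential law. These results extend to Random Walk Metropolis under a fourth moment condition.

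## 1 Introduction

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$. MCMC methods estimate $\pi(f)$ by averaging $f$ along a Markov chain. We consider the Metropolis Adjusted Langevin Algorithm (MALA) and Random Walk Metropolis (RWM) with step size $\gamma$, and write $\sigma_\gamma^2(f)$ for the asymptotic variance of this average. Both chains approximate the diffusion with generator
$$\mathscr L=\Delta-\nabla U\cdot\nabla ,$$
whose asymptotic variance is denoted by $\sigma^2_\infty(f)$. Since $\pi(\mathscr Lg)=0$, one may replace $f$ by $f+\mathscr Lg$ and choose $g$ in a class $\mathcal G$ so as to reduce the variance.

The Zero Variance method [AC99, MSI13] minimizes $\operatorname{Var}_\pi(f+\mathscr Lg)$. Brosse, Durmus, Meyn, Moulines and Radhakrishnan [BDM+18] minimize $\sigma^2_\infty(f+\mathscr Lg)$ instead. They observe that an integration by parts reduces this problem to expectations of $fg$ and $|\nabla g|^2$, so that no Poisson equation has to be solved. They also prove that $\gamma\sigma_\gamma^2(h)\to\sigma^2_\infty(h)$ for smooth $h$, with an additive error involving six derivatives of $h$.

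An additive error says little about the ratio
$$\operatorname{loss}(g_0)=\frac{\sigma^2_\gamma(f+\mathscr Lg_0)}{\inf_{g\in\mathcal G}\sigma^2_\gamma(f+\mathscr Lg)}\qquad(0/0=1),$$
because the residual $f+\mathscr Lg$ may be small and oscillating. We ask what bound on this ratio can be guaranteed for all $f$ and $\mathcal G$ by a criterion of the same kind, made of expectations of differential expressions.

Neither of the two existing criteria has a bounded loss. We show that the minimizer of
$$g\mapsto\sigma^2_\infty(f+\mathscr Lg)+\gamma\operatorname{Var}_\pi(f+\mathscr Lg)\tag{1}$$
has, as $\gamma\to0$, loss at most $\kappa+o(1)$ in general and $\rho+o(1)$ for convex $\mathcal G$, where
$$\kappa=\max_{v>0}\Big(1+\frac1v\Big)\tanh v=1.5288\ldots,\qquad \rho=\frac{(\kappa+1)^2}{4\kappa}=1.0457\ldots\tag{2}$$
Our main result is that these constants cannot be lowered by any rule based on $o(\gamma^{-d/2})$ local bilinear statistics chosen before $f$ and $\mathcal G$. In particular, adding differential terms of any order to (1) cannot improve its limiting guarantee. The bounds hold for each potential satisfying H1 below. For RWM the residuals are subject to a fourth moment condition.

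Section 2 defines local rules and reviews related work. Section 3 states the results, and Section 4 gives an example. The proofs occupy Sections 5 and 6 and the Appendix.

### Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\pi)$, $\|\cdot\|_4$ for the norm of $L^4(\pi)$, and $|\cdot|$ for the Euclidean norm. We set $\tilde f=f-\pi(f)$, and $L^2_0$ is the space of centered functions. The space $C^\infty_{\rm poly}$ consists of the smooth functions whose derivatives of all orders grow at most polynomially.

The operator $A=-\mathscr L$ is self-adjoint on $L^2(\pi)$. Its semigroup is $P_t=e^{-tA}$, and $\sigma^2_\infty(h)=2\langle\tilde h,A^{-1}\tilde h\rangle$. Integrands belong to $L^2(\pi)$ and classes $\mathcal G$ are subsets of the domain of $A$. The bilinear form associated with $\sigma^2_\gamma$ is $\sigma_\gamma(\cdot,\cdot)$. Constants $c,C,\bar\gamma>0$ may depend on the target, including $d$, but never on $\gamma$, $f$ or $\mathcal G$.

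## 2 Local criteria for control variates

### 2.1 The rules

For $\alpha\ge0$, let
$$J_\alpha(g)=2\pi(|\nabla g|^2)-4\pi(\tilde fg)+\alpha\gamma\,\pi\big((\tilde f+\mathscr Lg)^2\big).$$
Expanding $2\langle\tilde f-Ag,A^{-1}(\tilde f-Ag)\rangle$ gives
$$J_\alpha(g)+\sigma^2_\infty(f)=\sigma^2_\infty(f+\mathscr Lg)+\alpha\gamma\operatorname{Var}_\pi(f+\mathscr Lg).\tag{3}$$
Thus $J_0$ is the criterion of [BDM+18], and $J_1$ is (1) up to a constant.

On the span of $\psi_1,\dots,\psi_p$, linearly independent modulo constants, the minimizer of $J_1$ has coefficients
$$\theta=(2H+\gamma H_{\rm zv})^{-1}(2b-\gamma b_{\rm zv}).$$
Here $H_{ij}=\pi(\nabla\psi_i\cdot\nabla\psi_j)$, $b_i=\pi(\tilde f\psi_i)$, $[H_{\rm zv}]_{ij}=\pi(\mathscr L\psi_i\,\mathscr L\psi_j)$ and $[b_{\rm zv}]_i=\pi(\tilde f\mathscr L\psi_i)$. These are the quantities that the two existing methods already compute. We treat them as exact and do not study their estimation.

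A **local statistic** is a bilinear form $B$ on $C^\infty_{\rm poly}$ that vanishes whenever its arguments have disjoint compact supports. Examples are the forms $\pi(Df\cdot D'g)$, where $D,D'$ are differential operators of any order with variable coefficients. No continuity is required.

A **local rule of size $N$** first fixes local statistics $B_1,\dots,B_N$. They may depend on the target and the sampler, but not on $f$ or $\mathcal G$. The rule then returns an element of $\mathcal G$, as an arbitrary function of the target, the sampler, the class $\mathcal G$, and the numbers
$$B_j(\tilde f,g),\qquad j\le N,\ g\in\mathcal G .$$
Minimizing $J_\alpha$ and the Zero Variance method are local rules of size at most two.

### 2.2 Relation to other methods

The closest work is [BDM+18], from which we take the criterion $J_0$ and the idea of comparing the chain with the diffusion. Fathi and Stoltz [FS15] give related error estimates for transport coefficients. Rates for nonparametric Zero Variance estimators along a fixed chain are proved in [OCBG16].

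Other approaches use nonlocal information. Dellaportas and Kontoyiannis [DK12] need conditional expectations under the kernel. The constructions of [ADT22, LTD26] use Poisson equations for a reference target, typically Gaussian, together with the proposed moves. Spectral variance minimization [BIM+19, BGNS23] estimates $\sigma_\gamma^2$ itself and comes with additive bounds on the excess variance. The lag window prescribed in [BGNS23] for $n$ samples is of order $\gamma^{-1}\log n$ in our setting. Our lower bound does not apply to these methods.

In reinforcement learning, mixtures of Galerkin and residual criteria were proposed in [JPM09]. Approximation factors that are optimal up to multiplicative constants appear in [MPW20, AJS23]. Proposition 6 adapts the multi-step idea of [Sut88]. The special role of exponential step sizes comes from the classical link between a diffusion and its resolvent chain, used for Poisson's equation in [GM96]. To our knowledge, the constants (2) and the lower bound for local rules are new.

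## 3 Sharp bounds on the loss

**H1.** The potential $U$ is $C^\infty$. There are $L,m>0$ and $K\ge0$ such that $\|D^2U(x)\|_{\rm op}\le L$ for all $x$, and $D^2U(x)\succeq mI$ for $|x|\ge K$.

This is weaker than the assumptions made for MALA in [BDM+18]. It implies that $A$ has a spectral gap (see Section 6).

Let $Q_t$ be the Metropolis–Hastings kernel with proposal $x-t\nabla U(x)+\sqrt{2t}Z$ (MALA) or $x+\sqrt{2t}Z$ (RWM), where $Z$ is standard Gaussian. The unadjusted algorithm is not considered. We allow the step size to be drawn afresh at each iteration.

**H2.** The chain has kernel $R_\gamma=\int Q_{\gamma t}\,\nu(dt)$, where $\nu$ is a fixed probability measure on $(0,\infty)$ with mean one and finite variance.

The usual algorithms correspond to $\nu=\delta_1$. Both assumptions are in force from now on. Put
$$r(u)=\int e^{-tu}\nu(dt),\qquad s=\frac{1+r}{1-r},\qquad \Sigma(h)=\langle\tilde h,s(\gamma A)\tilde h\rangle .$$
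We have $s\ge1$ and $s(\infty)=1$. Since $1-r(u)=u+O(u^2)$, the smooth function $s_0(u)=s(u)-2/u$ is bounded on $(0,\infty)$.

For MALA, we call every $h\in L^2(\pi)$ **admissible** and set $\delta_\gamma=\gamma$. For RWM, we fix any $q\ge d$, call $h$ admissible if
$$\|\tilde h\|_4\le\gamma^{-q}\|\tilde h\|,$$
and set $\delta_\gamma=\gamma^{1/2}\log^{3/2}(1/\gamma)$. A pair $(f,\mathcal G)$ is admissible if $f+\mathscr Lg$ is admissible for all $g\in\mathcal G$. Constants may depend on $\nu$ and $q$.

Our basic tool is a relative estimate that involves no derivative of $h$.

**Proposition 1.** *There exist $C,\bar\gamma>0$ such that, for $\gamma\le\bar\gamma$ and admissible $h$,*
$$|\sigma^2_\gamma(h)-\Sigma(h)|\le C\delta_\gamma\,\Sigma(h).$$

*Proof.* See Section 6 for MALA and the Appendix for RWM. ∎

By (3), minimizing $J_\alpha$ amounts to replacing $s$ by $w_\alpha(u)=2/u+\alpha$. Define
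$$\kappa=\min_{\alpha>0}\frac{\sup(w_\alpha/s)}{\inf(w_\alpha/s)},\qquad \epsilon=\frac{\kappa-1}{\kappa+1},\qquad\rho=\frac1{1-\epsilon^2}=\frac{(\kappa+1)^2}{4\kappa}.\tag{4}$$
The function $w_\alpha/s$ tends to $1$ at zero and to $\alpha$ at infinity. The ratio in (4) is therefore at least $\alpha\vee\alpha^{-1}$. It is continuous in $\alpha$, so it has a minimizer $\alpha_\nu$.

For $\nu=\delta_1$ we have $s(u)=\coth(u/2)$ and $0\le s_0\le1$. Hence $\inf(w_1/s)=1$, and $\kappa_1=\sup(w_1/s)$ is the maximum in (2). If $\alpha\ge1$, the supremum in (4) is at least $\kappa_1$ and the infimum is at most $1$. If $\alpha\le1$, they are at least $\alpha\kappa_1$ and at most $\alpha$. So we may take $\alpha_\nu=1$, and (4) reduces to (2).

**Theorem 2.** *There exist $C,\bar\gamma>0$ with the following property. Let $\gamma\le\bar\gamma$, let $(f,\mathcal G)$ be admissible, and let $g_0$ minimize $J_{\alpha_\nu}$ over $\mathcal G$. Then $\operatorname{loss}(g_0)\le\kappa+C\delta_\gamma$. If $\mathcal G$ is convex, then $\operatorname{loss}(g_0)\le\rho+C\delta_\gamma$.*

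*Proof.* See Section 5.1. ∎

The matching lower bound is our main result.

**Theorem 3.** *Let $0<\epsilon'<\epsilon$. There exist $c_0,\bar\gamma>0$ with the following property. For $\gamma\le\bar\gamma$ and any $N\le c_0\gamma^{-d/2}$ local statistics, there are $f,\psi\in C_c^\infty$ such that $(\pm f,\mathbb R\psi)$ are admissible and every rule based on these statistics has*

1. *loss at least $1/(1-\epsilon'^2)$ on the class $\mathbb R\psi$, for one of the integrands $\pm f$;*
2. *loss at least $(1+\epsilon')/(1-\epsilon')$ on the class $\{\psi,-\psi\}$, for one of the integrands $\pm f$.*

*Proof.* See Section 5.2. ∎

**Corollary 4.** *Let $2\le N_\gamma=o(\gamma^{-d/2})$. Consider the smallest worst-case loss of a local rule of size $N_\gamma$, over admissible pairs in $C^\infty_{\rm poly}$. As $\gamma\to0$, it tends to $\rho$ for finite-dimensional linear classes, and to $\kappa$ for finite classes. These limits equal one if and only if $\nu$ is the exponential law.*

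*Proof.* The limits follow from Theorems 2 and 3. We have $\kappa=1$ exactly when some $w_\alpha/s$ is constant. The limits of this function at zero and infinity then force $s=2/u+1$. Equivalently $r(u)=1/(1+u)$, which characterizes the exponential law. ∎

By Jensen's inequality, $s(u)\ge\coth(u/2)$ for every $\nu$. Exponential steps therefore do not reduce $\Sigma$. Their effect is to make (1) asymptotically exact.

We next quantify the loss of the existing criteria. For a linear class, let
$$\Lambda=\sup\{\|\mathscr Lg\|^2/\pi(|\nabla g|^2):g\in\mathcal G\text{ nonconstant}\}.$$
In the notation of Section 2.1, $\Lambda$ is the largest eigenvalue of $H^{-1}H_{\rm zv}$. Let $g_{\rm cv}$ minimize $J_0$ and let $g_{\rm zv}$ minimize the marginal variance.

**Proposition 5.** *Let $\nu=\delta_1$.*

1. *For $\gamma\le\bar\gamma$ and admissible $(f,\mathcal G)$ with $\mathcal G$ linear and finite-dimensional,*
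$$\operatorname{loss}(g_{\rm cv})\le(1+C\delta_\gamma)(1+\gamma\Lambda/2).$$
2. *Let $\lambda,\eta>0$. For all small $\gamma$ there are $f,\psi\in C_c^\infty$, with $f\ne0$, such that $(f,\mathbb R\psi)$ is admissible, $|\gamma\Lambda/2-\lambda|\le\eta$, and*
$$\frac{\sigma^2_\gamma(f+\mathscr Lg_{\rm cv})}{\sigma^2_\gamma(f)}\ge1+\lambda-\eta,\qquad \frac{\sigma^2_\gamma(f+\mathscr Lg_{\rm zv})}{\sigma^2_\gamma(f)}\ge1+\frac1\lambda-\eta .$$

*Proof.* See Section 5.3. ∎

Thus the method of [BDM+18] is nearly optimal whenever the computable quantity $\gamma\Lambda$ is small, and the factor $1+\gamma\Lambda/2$ is sharp.

Finally, locality cannot be dropped from Theorem 3. For $k\ge1$, consider the following combination of covariances up to lag $k$:
$$\Gamma_k(h,g)=\sum_{j=0}^{k-1}\langle h,(R_\gamma^j+R_\gamma^{j+1})Ag\rangle+\frac2\gamma\langle h,R_\gamma^kg\rangle .$$

**Proposition 6.** *Consider MALA with $\nu=\delta_1$ and fix $k\ge1$. For $\gamma\le\bar\gamma_k$, any $f$ and any finite-dimensional linear $\mathcal G$, the equations*
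$$\Gamma_k(\tilde f+\mathscr Lg_0,g)=0,\qquad g\in\mathcal G,$$
*have a solution $g_0\in\mathcal G$, unique modulo constants. It satisfies*
$$\operatorname{loss}(g_0)\le\Big(1-\frac1{9e^4k^4}\Big)^{-1}+C_k\gamma .$$

*Proof.* See Section 5.4. ∎

With a single lag, the limiting bound is already below $1.0021$.

## 4 An example on the line

Take $U(x)=x^2/2$, $f(x)=x$, and the span of one sigmoid $\psi(x)=\tanh(x/a)$. Run MALA with a fixed step size, small enough that $C\gamma\le1/2$ in Proposition 1. As $a\to0$, a change of variables gives
$$\pi(f\psi)\asymp1,\qquad\pi(\psi'^2)\asymp a^{-1},\qquad\|\mathscr L\psi\|^2=\pi(\psi''^2)+\pi(\psi'^2)\asymp a^{-3}.$$
Hence $g_{\rm cv}=\theta\psi$ with $\theta\asymp a$. Since $s\ge1$,
$$\sigma^2_\gamma(f+\mathscr Lg_{\rm cv})\ge\tfrac12\|f+\theta\mathscr L\psi\|^2\ge c/a\longrightarrow\infty .$$
The variance for the diffusion stays below $\sigma^2_\infty(f)=2$, so the criterion does not detect the failure. By Theorem 2, the minimizer of (1) has loss at most $\rho+C\gamma$ for every $a$.

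## 5 Proofs of Theorems 2 and 3 and of Propositions 5 and 6

### 5.1 Proof of Theorem 2

By Proposition 1, it suffices to prove the bounds $\kappa$ and $\rho$ with $\Sigma$ in place of $\sigma_\gamma^2$. Write $w=w_{\alpha_\nu}$ and $W=w(\gamma A)$, a bounded operator on $L^2_0$. Put $h_0=\tilde f+\mathscr Lg_0$ and $h=\tilde f+\mathscr Lg$ with $g\in\mathcal G$. By (3), $\langle h_0,Wh_0\rangle\le\langle h,Wh\rangle$. Then (4) gives $\Sigma(h_0)\le\kappa\Sigma(h)$.

Suppose that $\mathcal G$ is convex and $h_0\ne0$. The first-order condition and the Cauchy–Schwarz inequality give
$$\langle h_0,Wh_0\rangle^2\le\langle h_0,Wh\rangle^2\le\langle h_0,(w^2/s)(\gamma A)h_0\rangle\,\Sigma(h).$$
Kantorovich's inequality states that $\mathbb E[X]\,\mathbb E[1/X]\le\rho$ if $X$ takes its values in an interval $[a,\kappa a]$ with $a>0$. Apply it to $X=s/w$, under the spectral measure of $h_0$ for $\gamma A$, weighted by $w$ and normalized. This yields
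$$\Sigma(h_0)\,\langle h_0,(w^2/s)(\gamma A)h_0\rangle\le\rho\,\langle h_0,Wh_0\rangle^2 .$$
The two displays imply $\Sigma(h_0)\le\rho\,\Sigma(h)$. ∎

### 5.2 Proof of Theorem 3

We construct $f$ and $\psi$ such that all the given statistics vanish, although $f$ and $A\psi$ are correlated for $\sigma_\gamma$. Lemma 7 selects the frequencies, and Lemma 8 realizes them by wave packets.

**Lemma 7.** *Let $0<\epsilon'<\epsilon$. There are $u_1,\dots,u_n>0$ and nonzero reals $\mu_1,\dots,\mu_n$ such that*
$$\sum_i\mu_iu_i^j=0\quad\text{for }j=-2,\dots,3,\tag{5}$$
*and such that $\sum_i|\mu_i|s(u_i)=1$ and $\bar\epsilon:=\sum_i\mu_is(u_i)>\epsilon'$.*

*Proof.* Let $E=\operatorname{span}\{u^{-2},\dots,u^3\}$, and for $u>0$ let
$$F_u=\{w\in E:|1-w(u)/s(u)|\le\epsilon'\}.$$
Suppose that $w$ belongs to every $F_u$. The behaviour of $s$ at zero and infinity forces $w=aw_\alpha$ with $a,\alpha>0$. Then $\kappa\le(1+\epsilon')/(1-\epsilon')<\kappa$, a contradiction.

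The sets $F_u$ are closed, and six of them at distinct points have a compact intersection. Hence $F_{u_1}\cap\dots\cap F_{u_n}=\emptyset$ for some finite family. The $\ell^\infty$ distance from $(1,\dots,1)$ to the subspace $\{(w(u_i)/s(u_i))_i:w\in E\}$ therefore exceeds $\epsilon'$.

By duality, some $y$ with $\sum|y_i|=1$ annihilates this subspace and has $\sum y_i>\epsilon'$. Take $\mu_i=y_i/s(u_i)$ and discard the zero entries. ∎

Let $\mathcal I=\{1,\dots,n\}\times\{+,-\}$. For $\iota=(i,\pm)$ we write $u_\iota=u_i$ and $\mu_\iota=\mu_i$.

**Lemma 8.** *Let $u_1,\dots,u_n>0$ and $\eta\in(0,1/2)$. There exist $c_1,\bar\gamma>0$ such that, for $\gamma\le\bar\gamma$ and $M\le c_1\gamma^{-d/2}$, there are disjoint closed balls $D_1,\dots,D_M$ and smooth functions $\psi_{l,\iota}$ supported in $D_l$, for $l\le M$ and $\iota\in\mathcal I$, with the following properties.*

*(a) If $\mu$ satisfies (5), then for every $l$ and every local statistic $B$,*
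$$\sum_{\iota\in\mathcal I}\mu_\iota B(A\psi_{l,\iota},\psi_{l,\iota})=0 .$$

*(b) For any choice of $\iota(1),\dots,\iota(M)$ and any $a\in\mathbb R^M$, the function $h=\sum_la_lA\psi_{l,\iota(l)}$ is admissible. The quantities $\|h\|^2$, $\gamma^{-1}\sigma^2_\infty(h)$ and $\sigma^2_\gamma(h)$ differ by at most $\eta|a|^2$ from*
$$\sum_la_l^2,\qquad\sum_l\frac{2a_l^2}{u_{\iota(l)}},\qquad\sum_la_l^2\,s(u_{\iota(l)})$$
*respectively.*

*Proof.* **Step 1: waves.** Let $\beta_0$ be smooth, supported in $[0,1/2]$, with integral one. Set $\beta_j=\beta_{j-1}*\mathbf 1_{[0,1]}$. For $j\ge1$ we have $\sum_{p\in\mathbb Z}\beta_j(\cdot-p)=1$ and $\beta_j'=\beta_{j-1}-\beta_{j-1}(\cdot-1)$.

For small $\zeta>0$, define $\omega_i=\arccos(1-\zeta^2u_i/2)$ and
$$e_i(t)=\sum_{p\in\mathbb Z}e^{\mathrm ip\omega_i}\beta_5(t/\zeta-p).$$
For $0\le j\le4$,
$$e_i^{(j)}(t)=\Big(\frac{1-e^{-\mathrm i\omega_i}}{\zeta}\Big)^j\sum_pe^{\mathrm ip\omega_i}\beta_{5-j}(t/\zeta-p).$$
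As $\zeta\to0$ we have $\omega_i/\zeta\to\sqrt{u_i}$. Hence $e_i(t)\to e^{\mathrm i\sqrt{u_i}t}$ in $C^4$ on compact sets.

If $|t-t'|<\zeta/2$, only the terms with $|p-p'|\le5$ contribute to
$$\operatorname{Re}\big(e_i(t)\overline{e_i(t')}\big)=\sum_{p,p'}\cos((p-p')\omega_i)\,\beta_5(t/\zeta-p)\,\beta_5(t'/\zeta-p').$$
This expression is then a polynomial of degree at most five in $u_i$, with coefficients independent of $i$.

Fix a real $\chi\in C_c^\infty(\mathbb R^d)$ with $\int\chi^2dx=1$. Define real functions $\phi_{i,\pm}$ by
$$\phi_{i,+}(x)+\mathrm i\phi_{i,-}(x)=\sqrt2\,u_i^{-1}\ell^{-d/2}\chi(x/\ell)\,e_i(x_1).$$
By the preceding remark, (5) implies
$$\sum_\iota\mu_\iota\phi_\iota(x)\phi_\iota(y)=0\qquad\text{whenever }|x-y|<\zeta/2.\tag{6}$$
Letting first $\zeta\to0$ and then $\ell\to\infty$, we obtain
$$\int(\Delta\phi_\iota)^2dx\to1,\qquad\int|\nabla\phi_\iota|^2dx\to\frac1{u_\iota},\qquad\int\big((\Delta+u_\iota)\Delta\phi_\iota\big)^2dx\to0.\tag{7}$$

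**Step 2: rescaling.** Given $\ell$ and $\zeta$, choose points $x_l$ in the unit ball and set
$$\psi_{l,\iota}(x)=\gamma^{1-d/4}\pi(x_l)^{-1/2}\phi_\iota\big((x-x_l)/\sqrt\gamma\big).$$
The supports lie in balls of radius $C\sqrt\gamma$. These can be taken disjoint if $M\le c_1\gamma^{-d/2}$.

In the variable $z=(x-x_l)/\sqrt\gamma$, the operator $\gamma A$ becomes $-\Delta+\sqrt\gamma\,\nabla U(x_l+\sqrt\gamma z)\cdot\nabla$. Moreover $\pi(x)/\pi(x_l)\to1$ uniformly on the balls. Let $\eta'>0$. By (7), we can fix $\ell$ and $\zeta$ so that, for small $\gamma$ and all $l,\iota$,
$$\big|\|A\psi_{l,\iota}\|^2-1\big|\le\eta',\qquad\Big|\frac{\pi(|\nabla\psi_{l,\iota}|^2)}\gamma-\frac1{u_\iota}\Big|\le\eta',\qquad\|(\gamma A-u_\iota)A\psi_{l,\iota}\|\le\eta'.\tag{8}$$

**Step 3: proof of (a).** The bilinear form $B'(\psi,\psi')=B(A\psi,\psi')$ vanishes when the supports are disjoint. Take a finite smooth partition of unity $(\xi_j)$ on $D_l$, with supports of diameter less than $\zeta\sqrt\gamma/4$. It suffices to show that
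$$\sum_\iota\mu_\iota B'(\xi_j\psi_{l,\iota},\xi_k\psi_{l,\iota})=0\quad\text{for all }j,k.$$
If $\xi_j$ and $\xi_k$ have disjoint supports, each term is zero. Otherwise, by (6), the tensor $\sum_\iota\mu_\iota(\xi_j\psi_{l,\iota})\otimes(\xi_k\psi_{l,\iota})$ vanishes as a function on $\mathbb R^{2d}$. It is then zero in the algebraic tensor product, so every bilinear form vanishes on it.

**Step 4: proof of (b).** Since the balls are disjoint,
$$\|h\|^2=\sum_la_l^2\|A\psi_{l,\iota(l)}\|^2,\qquad\sigma^2_\infty(h)=2\sum_la_l^2\,\pi(|\nabla\psi_{l,\iota(l)}|^2).$$
The first two estimates follow from (8). We also have $\|h\|_4\le\sup|h|\le C\gamma^{-d/4}|a|$, so $h$ is admissible for small $\gamma$.

Group the terms by frequency, writing $h=\sum_{i\le n}h_i$. Disjointness and (8) give $\|(\gamma A-u_i)h_i\|\le\eta'|a|$. The function $s_0$ is bounded and differentiable at $u_i$, so $|s_0(u)-s_0(u_i)|\le C'|u-u_i|$ for all $u>0$. Here $C'$ depends only on $\nu$ and the $u_i$. By the spectral theorem,
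$$\Big|\langle h,s_0(\gamma A)h\rangle-\sum_is_0(u_i)\|h_i\|^2\Big|\le nC'\eta'|a|\,\|h\|.$$
Finally, $\Sigma(h)=\gamma^{-1}\sigma^2_\infty(h)+\langle h,s_0(\gamma A)h\rangle$. Taking $\eta'$ small and applying Proposition 1 proves the third estimate. ∎

*Proof of Theorem 3.* Take $u_i,\mu_i,\bar\epsilon$ from Lemma 7. Choose $\eta\in(0,1/2)$ with $(\bar\epsilon-\eta)/(1+\eta)\ge\epsilon'$. Apply Lemma 8 with $M=N+2$, which is allowed for $c_0=c_1/2$ and small $\gamma$. Let $\varsigma_\iota$ be the sign of $\mu_\iota$, and define
$$v_{l,\iota}=\Big(\Big(\frac{\varsigma_\iota}{s(u_\iota)}B_j(A\psi_{l,\iota},\psi_{l,\iota})\Big)_{j\le N},\ \varsigma_\iota-\bar\epsilon\Big)\in\mathbb R^{N+1}.$$
The weights $|\mu_\iota|s(u_\iota)/2$ sum to one. By Lemma 8(a) and the definition of $\bar\epsilon$, the average of $(v_{l,\iota})_\iota$ with these weights is zero for each $l$.

We now use the colourful Carathéodory theorem [Bár82]. It states that if $N+2$ subsets of $\mathbb R^{N+1}$ each contain $0$ in their convex hull, then $0$ is a convex combination of $N+2$ points, one from each subset. We obtain indices $\iota(l)$ and probability weights $p_l$ such that $\sum_lp_lv_{l,\iota(l)}=0$. Set
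$$a_l=\sqrt{p_l/s(u_{\iota(l)})},\qquad\psi=\sum_la_l\psi_{l,\iota(l)},\qquad f=\sum_l\varsigma_{\iota(l)}a_lA\psi_{l,\iota(l)}.$$
Then $\pi(f)=0$ and $|a|\le1$. Terms from different balls do not contribute to a local statistic, so the first $N$ coordinates give
$$B_j(f,\psi)=0\qquad\text{for all }j\le N.\tag{9}$$
The last coordinate gives $\sum_lp_l\varsigma_{\iota(l)}=\bar\epsilon$. By Lemma 8(b), all the functions $\pm f+\theta\mathscr L\psi$ are admissible, and
$$|\sigma_\gamma^2(f)-1|\le\eta,\qquad|\sigma_\gamma^2(A\psi)-1|\le\eta,\qquad\sigma_\gamma(f,A\psi)\ge\bar\epsilon-\eta .$$
For the last inequality, note that the error in Lemma 8(b) is a symmetric form in $a$ of operator norm at most $\eta$.

The correlation $\varrho$ of $f$ and $A\psi$ for $\sigma_\gamma$ is therefore at least $\epsilon'$. Rescale $\psi$ so that $\sigma^2_\gamma(A\psi)=\sigma^2_\gamma(f)$. Then
$$\sigma^2_\gamma(\pm f+\theta\mathscr L\psi)=(1+\theta^2\mp2\theta\varrho)\,\sigma^2_\gamma(f).$$
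By (9), a rule returns the same $\theta$ for $f$ and $-f$. For one of the two signs, the factor above is $1+\theta^2+2|\theta|\varrho$. If $\theta$ ranges over $\mathbb R$, this is at least $1$, whereas the optimum is $1-\varrho^2$. If $\theta\in\{1,-1\}$, it equals $2+2\varrho$, whereas the optimum is $2-2\varrho$. ∎

### 5.3 Proof of Proposition 5

(1) Write $\Sigma=\Sigma_0+\Sigma_1$ with $\Sigma_0=\gamma^{-1}\sigma^2_\infty$, and put $\lambda=\gamma\Lambda/2$. Since $0\le s_0\le1$, the form $\Sigma_1$ is nonnegative, and $\Sigma_1(e)\le\|e\|^2\le\lambda\Sigma_0(e)$ for $e\in\mathscr L\mathcal G$.

Let $h_0=\tilde f+\mathscr Lg_{\rm cv}$ and $h=h_0+e$. By orthogonality, $\Sigma_0(h)=\Sigma_0(h_0)+\Sigma_0(e)$. Moreover,
$$\Sigma_1(h_0)\le(1+\lambda)\Sigma_1(h)+(1+\lambda^{-1})\Sigma_1(e)\le(1+\lambda)\{\Sigma_1(h)+\Sigma_0(e)\}.$$
Adding $\Sigma_0(h_0)$ gives $\Sigma(h_0)\le(1+\lambda)\Sigma(h)$. Proposition 1 transfers this bound to $\sigma_\gamma^2$.

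(2) Apply Lemma 8 with two frequencies and two balls, and let $h_i=s(u_i)^{-1/2}A\psi_{i,(i,+)}$. Take $u_1$ small, $u_2$ large, and the tolerance in the lemma small. The Gram matrices of $(h_1,h_2)$ for $\sigma^2_\gamma$, $\Sigma_0$ and $\|\cdot\|^2$ are then arbitrarily close to $I$, $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$.

Choose $\psi\in C_c^\infty$ with $A\psi=h_1+\sqrt\lambda\,h_2$, and let $f=\sqrt\lambda\,h_1-h_2$. For the limiting matrices, $\gamma\Lambda/2=\lambda$ and $\sigma^2_\gamma(f)=1+\lambda$, and the two residuals are
$$f+\mathscr Lg_{\rm cv}=-(1+\lambda)h_2,\qquad f+\mathscr Lg_{\rm zv}=\frac{1+\lambda}{\sqrt\lambda}\,h_1 .$$
The variance ratios are $1+\lambda$ and $1+1/\lambda$. All these quantities are continuous in the Gram matrices at the limit, which proves the claim. ∎

### 5.4 Proof of Proposition 6

Let $h\in L_0^2$. If $R_\gamma$ is replaced by $P_\gamma$, then $\Gamma_k(h,g)$ becomes $\langle h,w(\gamma A)Ag\rangle$ with $w(u)=s(u)-e^{-ku}s_0(u)$. Since $\tanh v\ge v-v^3/3$,
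$$0\le1-\frac{w(u)}{s(u)}\le\frac{u^2e^{-ku}}{12}\le\epsilon_k:=\frac1{3e^2k^2}.$$

Proposition 11 below and telescoping give
$$|\langle h,(R_\gamma^j-P_\gamma^j)e\rangle|\le Cj\gamma\|h\|\,\langle e,(I-P_\gamma)e\rangle^{1/2}.$$
The last scalar product is at most $\Sigma(Ag)$ for $e=Ag$, and at most $\gamma^2\Sigma(Ag)$ for $e=g$. Together with Proposition 1, this yields
$$|\Gamma_k(h,g)-\sigma_\gamma(h,Ag)|\le(\epsilon_k+C_k\gamma)\,\{\sigma^2_\gamma(h)\,\sigma^2_\gamma(Ag)\}^{1/2}.$$

For small $\gamma$ it follows that $\Gamma_k(Ag,g)>0$ for nonconstant $g$, which gives existence and uniqueness. It also follows that the correlation of $\tilde f+\mathscr Lg_0$ with any element of $\mathscr L\mathcal G$ is at most $\epsilon_k+C_k\gamma$ in absolute value. Hence $\operatorname{loss}(g_0)\le\{1-(\epsilon_k+C_k\gamma)^2\}^{-1}$. ∎

## 6 Comparison of Dirichlet forms for MALA

Under H1, $U$ is a bounded perturbation of a strongly convex potential with Lipschitz gradient. To see this, consider the radial function whose radial derivative equals $(L+m)|x|$ up to radius $K+1$, then decreases with slope $-m/2$ until it vanishes, and then stays zero. Mollify it over the unit ball and add it to $U$.

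Consequently $\pi$ has Gaussian tails and satisfies a Poincaré inequality [BGL14]. After a translation we may assume that $\nabla U(0)=0$, so that $|\nabla U(x)|\le L|x|$.

Let $\varphi_t$ be the density of $\mathcal N(0,2tI)$ and put $a(x)=\sqrt t\,|\nabla U(x)|$. Let $k_t(x,y)$ be the transition density of $P_t$ multiplied by $\sqrt{\pi(x)/\pi(y)}$. Define $k_t^{\rm MALA}$ and $k_t^{\rm RWM}$ in the same way from the density of accepted moves. All three kernels are symmetric.

**Lemma 9.** *For $t\le1\wedge(8L)^{-1}$ and all $x,y$,*
$$|k_t^{\rm MALA}-k_t|(x,y)\le Ct\,\varphi_{2t}(y-x),\qquad|k_t^{\rm RWM}-k_t|(x,y)\le C\{t+a(x)\}\,\varphi_{2t}(y-x).$$
*If $a(x)\le1$, then $\varphi_{2t}(y-x)\le Ck_{4t}(x,y)$.*

*Proof.* Write $y=x+\sqrt t\,z$. Conjugation by $\sqrt\pi$ turns $A$ into $-\Delta+V$, with $V=|\nabla U|^2/4-\Delta U/2$. By the Feynman–Kac formula, with $\mathsf b$ a standard Brownian bridge,
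$$k_t(x,y)=\varphi_t(y-x)\,\mathbb E\exp\Big(-t\int_0^1V(x+\theta\sqrt t\,z+\sqrt{2t}\,\mathsf b_\theta)\,d\theta\Big).\tag{10}$$
The exponent equals $-\bar a^2/4+O(t)$, where $\bar a$ is the $L^2[0,1]$ norm of $\sqrt t\,\nabla U$ along the path. We have $|\bar a-a(x)|\le Lt(|z|+\sqrt2\sup|\mathsf b|)$. Since $a\mapsto e^{-a^2/4}$ is bounded and Lipschitz,
$$|k_t/\varphi_t-e^{-a(x)^2/4}|\le Ct(1+|z|).$$

Put $D(x,y)=U(y)-U(x)-\nabla U(x)\cdot(y-x)$. The definitions of the two algorithms give
$$\frac{k_t^{\rm MALA}}{\varphi_t}=e^{D(x,y)/2-a(x)^2/4}\wedge e^{D(y,x)/2-a(y)^2/4},\qquad\frac{k_t^{\rm RWM}}{\varphi_t}=e^{-|U(y)-U(x)|/2}.\tag{11}$$
Both values of $D$ are bounded in modulus by $Lt|z|^2/2$, and $|a(y)-a(x)|\le Lt|z|$. The first ratio in (11) thus differs from $e^{-a(x)^2/4}$ by at most $Ct(1+|z|^2)e^{|z|^2/32}$. The second differs from it by at most $C\{t+a(x)\}(1+|z|^2)$. As $\varphi_t/\varphi_{2t}=2^{d/2}e^{-|z|^2/8}$, the first two bounds follow.

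For the last bound, apply Jensen's inequality to (10) at time $4t$. If $a(x)\le1$, the expectation of $4t\int V$ is at most $C+2L^2t^2|z|^2\le C+|z|^2/32$. Hence $k_{4t}\ge c\,t^{-d/2}e^{-3|z|^2/32}\ge c'\varphi_{2t}$. ∎

The next lemma is a variant of the acceptance estimate in [BDM+18, Section 6.2] that needs no bound on third derivatives.

**Lemma 10.** *For small $t$, the rejection probability of MALA at any $x$ with $a(x)>1$ is at most $Ct$.*

*Proof.* Let $\xi=\sqrt{2t}Z$, $v=\xi-t\nabla U(x)$ and $y=x+v$. Put $H_\theta=D^2U(x+\theta v)$ and $\bar H=\int_0^1H_\theta\,d\theta$. The move is accepted with probability $1\wedge e^{-\tau}$, where
$$\tau=\frac{D(x,y)-D(y,x)}2+\frac{a(y)^2-a(x)^2}4=-\int_0^1\theta\,v\cdot H_\theta v\,d\theta+\frac12\,\xi\cdot\bar Hv+\frac t4|\bar Hv|^2 .$$
The second equality uses Taylor's formula and $t\nabla U(x)=\xi-v$.

We have $|x|\ge1/(L\sqrt t)$. If $|\xi|\le1$ and $t$ is small, then $|x+\theta v|\ge|x|/2-1\ge K$ for all $\theta\in[0,1]$. If also $t\le m/L^2$, we get
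$$\tau\le-\frac m4|v|^2+\frac L2|\xi||v|\le\frac{L^2}{4m}|\xi|^2 .$$
The rejection probability is at most $\mathbb P(|\xi|>1)+L^2\,\mathbb E|\xi|^2/(4m)\le Ct$. ∎

Let $\mathcal E_t(g)=\langle g,(I-P_t)g\rangle$. By the spectral theorem,
$$(1\wedge\lambda)\,\mathcal E_t\le\mathcal E_{\lambda t}\le(1\vee\lambda)\,\mathcal E_t\qquad(\lambda>0).\tag{12}$$

**Proposition 11.** *For MALA, $|\langle g,(P_t-Q_t)g\rangle|\le Ct\,\mathcal E_t(g)$ for all $t>0$ and $g\in L^2(\pi)$.*

*Proof.* We may assume that $g$ is centered. Let $\bar t\le1$ be such that Lemmas 9 and 10 hold for $t\le\bar t$. For $t>\bar t$, the left side is at most $2\|g\|^2$ and the claim follows from the Poincaré inequality.

For $t\le\bar t$, put $j(x,y)=\sqrt{\pi(x)\pi(y)}\,(k_t^{\rm MALA}-k_t)(x,y)$. Then $\int|j(x,y)|\,dy\le2\pi(x)$, and
$$\langle g,(P_t-Q_t)g\rangle=\frac12\iint j(x,y)\{g(x)-g(y)\}^2\,dx\,dy.\tag{13}$$
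Let $T=\{a>1\}$. By Lemma 9 and symmetry,
$$|j(x,y)|\le Ct\sqrt{\pi(x)\pi(y)}\,k_{4t}(x,y)\qquad\text{outside }T\times T.\tag{14}$$
This region contributes at most $Ct\,\mathcal E_{4t}(g)\le4Ct\,\mathcal E_t(g)$ to (13) in absolute value.

The contribution of $T\times T$ is
$$\int_Tg(x)^2\int_Tj(x,y)\,dy\,dx-\iint_{T\times T}j(x,y)g(x)g(y)\,dx\,dy .$$
The integral of $j(x,\cdot)$ over $\mathbb R^d$ is $-\pi(x)$ times the rejection probability. Lemma 10 and (14) therefore give $|\int_Tj(x,y)\,dy|\le Ct\,\pi(x)$ for $x\in T$. For the second term, use Lemma 9 and apply Young's convolution inequality to $g\sqrt\pi\,\mathbf 1_T$. Both terms are bounded by $Ct\|g\mathbf 1_T\|^2$.

It remains to show that $\|g\mathbf 1_T\|^2\le C\mathcal E_t(g)$. Since $A$ is conjugate to $-\Delta+V\ge V$, every centered $e$ in its domain satisfies
$$\pi(|\nabla U|^2e^2)\le4\langle e,Ae\rangle+2Ld\|e\|^2\le C\langle e,Ae\rangle .$$
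Split $g=g_1+g_2$ according to the spectral projections on $\{tA\le1\}$ and $\{tA>1\}$. As $t|\nabla U|^2>1$ on $T$,
$$\|g\mathbf 1_T\|^2\le Ct\langle g_1,Ag_1\rangle+2\|g_2\|^2\le C\mathcal E_t(g).\qquad∎$$

*Proof of Proposition 1 for MALA.* Let $\bar P=r(\gamma A)=\int P_{\gamma t}\,\nu(dt)$. Integrate Proposition 11 with respect to $\nu$. By (12) and H2, we obtain on $L_0^2$
$$(1-C\gamma)(I-\bar P)\le I-R_\gamma\le(1+C\gamma)(I-\bar P).$$
For small $\gamma$ these operators are invertible, and inversion reverses the inequalities. For a reversible chain [KV86],
$$\sigma^2_\gamma(h)=2\langle\tilde h,(I-R_\gamma)^{-1}\tilde h\rangle-\|\tilde h\|^2.\tag{15}$$
The same formula with $\bar P$ gives $\Sigma(h)$. Since $\langle\tilde h,(I-\bar P)^{-1}\tilde h\rangle\le\Sigma(h)$, the result follows. ∎

## References

[AC99] R. Assaraf, M. Caffarel. Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* 83, 1999.

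[ADT22] A. Alexopoulos, P. Dellaportas, M. Titsias. Variance reduction for Metropolis–Hastings samplers. arXiv:2203.02268.

[AJS23] P. Amortila, N. Jiang, C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.

[ALPW24] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024. arXiv:2211.08959.

[Bár82] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Math.* 40, 1982.

[BDM+18] N. Brosse, A. Durmus, S. Meyn, É. Moulines, A. Radhakrishnan. Diffusion approximations and control variates for MCMC. arXiv:1808.01665.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BGNS23] D. Belomestny, A. Goldman, A. Naumov, S. Samsonov. Theoretical guarantees for neural control variates in MCMC. arXiv:2304.01111.

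[BIM+19] D. Belomestny, L. Iosipoi, É. Moulines, A. Naumov, S. Samsonov. Variance reduction for Markov chains with application to MCMC. arXiv:1910.03643.

[DK12] P. Dellaportas, I. Kontoyiannis. Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *J. R. Stat. Soc. B* 74, 2012.

[FS15] M. Fathi, G. Stoltz. Improving dynamical properties of metropolized discretizations of overdamped Langevin dynamics. arXiv:1505.04905.

[GM96] P. Glynn, S. Meyn. A Liapounov bound for solutions of the Poisson equation. *Ann. Probab.* 24, 1996.

[JPM09] J. Johns, M. Petrik, S. Mahadevan. Hybrid least-squares algorithms for approximate policy evaluation. *Mach. Learn.* 76, 2009.

[KV86] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

[LTD26] S. Liu, M. Titsias, P. Dellaportas. Transformed samplers with variance reduction. arXiv:2610.10870.

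[MPW20] W. Mou, A. Pananjady, M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

[MSI13] A. Mira, R. Solgi, D. Imparato. Zero variance Markov chain Monte Carlo for Bayesian estimators. *Stat. Comput.* 23, 2013.

[OCBG16] C. Oates, J. Cockayne, F.-X. Briol, M. Girolami. Convergence rates for a class of estimators based on Stein's method. arXiv:1603.03220.

[Sut88] R. Sutton. Learning to predict by the methods of temporal differences. *Mach. Learn.* 3, 1988.

## Appendix: Proposition 1 for Random Walk Metropolis

**Step 1: Dirichlet forms.** We claim that, for $b\ge1$, $t>0$ and centered $g\in L^4(\pi)$,
$$|\langle g,(P_t-Q_t)g\rangle|\le C\sqrt t\,b^3\,\mathcal E_t(g)+Ce^{-cb^2}\|g\|_4^2.\tag{16}$$
If $t>\bar t/b^2$, the Poincaré inequality gives $2\|g\|^2\le Cb^2\mathcal E_t(g)$, and (16) follows.

Otherwise, use (13) with $k_t^{\rm RWM}$ and $T=\{|\nabla U|>b\}$. By Lemma 9, the bound (14) holds with $\sqrt t\,b$ in place of the factor $t$. The region $T\times T$ contributes at most $4\|g\mathbf 1_T\|^2\le4\pi(T)^{1/2}\|g\|_4^2$. The Gaussian tails of $\pi$ give (16).

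Now integrate (16) with respect to $\nu$, use (12), and take $b^2$ equal to a large multiple of $\log(1/\gamma)$. Writing $\mathcal E_R$ and $\mathcal E_{\bar P}$ for the Dirichlet forms of $R_\gamma$ and $\bar P$, we get
$$|\mathcal E_R(g)-\mathcal E_{\bar P}(g)|\le C\delta_\gamma\,\mathcal E_{\bar P}(g)+\gamma^{2q+3}\|g\|_4^2.\tag{17}$$

**Step 2: Poisson solutions in $L^4$.** By [ALPW24, Theorem 1], RWM with $\mathcal N(0,\sigma^2I)$ increments, for an $m_0$-strongly convex potential with $L_0$-Lipschitz gradient, has spectral gap at least $10^{-4}m_0\sigma^2e^{-2L_0d\sigma^2}$. A bounded perturbation of the potential changes the variance and the Dirichlet form
$$\frac12\iint\{\pi(x)\wedge\pi(y)\}\,\varphi_t(y-x)\,\{g(x)-g(y)\}^2\,dx\,dy$$
by bounded factors only. Hence $I-Q_t\ge ct$ on $L_0^2$ for $t\le1$. For small $\gamma$, it follows that $I-S\ge c\gamma$ for both $S=R_\gamma$ and $S=\bar P$.

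Let $S'=(I+S)/2$. The operator $S'^n-\pi$ has norm at most $(1-c\gamma/2)^n$ on $L^2(\pi)$, and at most $2$ on $L^\infty(\pi)$. By Riesz–Thorin interpolation, its norm on $L^4(\pi)$ is at most $\sqrt2(1-c\gamma/2)^{n/2}$. Summing over $n$ gives, for centered admissible $h$,
$$\|(I-S)^{-1}h\|_4\le C\gamma^{-1}\|h\|_4\le C\gamma^{-q-1}\|h\|.$$
At either Poisson solution, the last term of (17) is therefore at most $C\gamma\|h\|^2$.

**Step 3: conclusion.** For each of the two kernels, let
$$I_S=\langle h,(I-S)^{-1}h\rangle=\sup_g\{2\langle h,g\rangle-\mathcal E_S(g)\}.$$
Evaluating the functional for $R_\gamma$ at $g=(I-\bar P)^{-1}h$ and using (17) gives
$$I_R\ge(1-C\delta_\gamma)I_{\bar P}-C\gamma\|h\|^2 .$$
Evaluating it at its maximizer $g=(I-R_\gamma)^{-1}h$ gives
$$I_R\le2\langle h,g\rangle-(1-C\delta_\gamma)\mathcal E_{\bar P}(g)+C\gamma\|h\|^2\le\frac{I_{\bar P}}{1-C\delta_\gamma}+C\gamma\|h\|^2 .$$
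Since $\|h\|^2\le I_{\bar P}\le\Sigma(h)$, formula (15) yields Proposition 1. ∎
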